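# Exact Dirac eigenvalues of rectangles and equilateral triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirac operator with infinite-mass boundary conditions does not separate on rectangles or triangles. We show that it can nevertheless be solved exactly. For every rectangle, the massless eigenvalues are the zeros of two explicit, rapidly convergent series. This yields a quantisation rule with an exponentially small error for the low eigenvalues. For the equilateral triangle and every positive mass, the whole spectrum is the preimage of a lattice under an explicit map of the unit disk.

## 1. Introduction

### 1.1. Prologue

Separation of variables is not the only way to solve a wave equation. Lamé found the tones of the equilateral triangle by superposing six plane waves. Sommerfeld solved the diffraction by a half-plane by passing to a double cover. Relatives of both devices turn out to work for relativistic particles.

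### 1.2. The problem

On a bounded convex polygon $\Omega$, consider the Dirac operator of mass $m\ge0$,

$$
H=\begin{bmatrix} m&-i(\partial_1-i\partial_2)\\ -i(\partial_1+i\partial_2)&-m\end{bmatrix},
\qquad u_2=i(n_1+in_2)u_1\quad\text{on }\partial\Omega,
$$

where $(n_1,n_2)$ is the outward unit normal.

Antunes, Bento and Krejčiřík [2] compute its eigenvalues numerically, with the disk as their only exact benchmark. The square and the equilateral triangle emerge as candidate optimisers, and rectangles receive particular attention. Their plots suggest two questions:

**(Q1)** Is there an exact formula for the eigenvalue curves of rectangles?

**(Q2)** Is there one for the equilateral triangle with positive mass?

The failure of separation of variables [4] has been taken as a reason not to expect such formulae; see [13] for right triangles. Accordingly, the rigorous results known to us are inequalities. Bounds on the first eigenvalue of rectangles are given in [4, 2]. Krejčiřík, Lotoreichik and Sannipoli [9] have recently proved that the square is the optimal rectangle. Ammari and Qiu [1] have proved the Faber–Krahn inequality for simply connected domains.

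### 1.3. The results

We answer (Q1) affirmatively for $m=0$, for all side lengths and all energies (Theorem 3.1). For the low eigenvalues, the secular equation reduces to one explicit phase, up to a controlled error (Theorem 3.2). In particular, the $k$-th positive eigenvalue of the rectangle with sides $a,b$ satisfies

$$
\lambda_k(a,b)^2=\Big(\frac{\pi}{2b}\Big)^2+\Big(\frac{k\pi}{a+\ell b}\Big)^2+O(a^{-5})
\qquad(a\to\infty),
\tag{1.1}
$$

where

$$
\ell=\frac2\pi+\frac4\pi\sum_{n\ge2}(-1)^n\Big(\frac{2n-1}{2\sqrt{n(n-1)}}-1\Big)\approx0.696 .
$$

The massless upper bound of [2] is the expression in (1.1) with $k=1$, with $\ell$ replaced by zero and with no remainder.

We answer (Q2) affirmatively for every mass, with all eigenfunctions and a proof of completeness (Theorem 4.1).

The closest precedent for Theorem 3.1 is Bogomolny's Wiener–Hopf quantisation of a scalar billiard with a barrier [3], where a similar Cauchy matrix appears. Sums over subsets with Cauchy weights also occur for the Ising model on a rectangle [7]. Solving mode-matching equations by residues is classical in waveguide theory [12]. The step particular to our problem is the substitution (2.6), which reduces the boundary condition to a scalar interpolation problem.

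Plane-wave solutions for the *massless* equilateral triangle were found by Gaddah [5], and we claim no novelty in that case. For positive mass we use a Bethe ansatz in the manner of Gaudin [6] and of McCartin's solution of the Robin triangle [11].

### 1.4. The structure

Section 2 develops the method for rectangles, and Section 3 applies it. Section 4 treats the triangle and uses only Section 2.1.

### 1.5. Epilogue

We do not solve rectangles with $m>0$. The mass destroys the symmetry behind (2.6), and we know of no replacement. The decimal values in this paper are illustrative evaluations. They are not certified enclosures and are not used in the proofs.

## 2. The analytic method

### 2.1. Preliminaries

On a convex polygon, $H$ is self-adjoint on the spinors in $H^1(\Omega;\mathbb C^2)$ satisfying the boundary condition [10]. Its spectrum is discrete, is symmetric about zero and does not contain zero [2, Sec. 2.1]. We write $\lambda_1\le\lambda_2\le\dots$ for the positive eigenvalues and $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices.

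In the rest of Sections 2 and 3 we take $m=0$. Since $\lambda_k(a,b)=\frac{\pi}{2b}\lambda_k(\frac{\pi a}{2b},\frac\pi2)$, it suffices to consider

$$
\Omega=(-\tfrac a2,\tfrac a2)\times I,\qquad I=(-\tfrac\pi4,\tfrac\pi4),
$$

with coordinates $(x,y)$.

On rectangles, $\|Hu\|^2=\|\nabla u\|^2$ for all $u$ in the domain of $H$ [4]. By rescaling $x$ and applying the minimax principle to $H^2$, each $\lambda_k$ is continuous and non-increasing in $a$. Moreover,

$$
1+\Big(\frac{\pi}{2a}\Big)^2\le\lambda_k^2\le1+\Big(\frac{k\pi}{a}\Big)^2 .
\tag{2.1}
$$

The lower bound is [4, Thm. 1]. For the upper bound, multiply the first $k$ Dirichlet modes in $x$ by the spinors $\varphi_1$ and $\sigma_1\varphi_1$ defined below. This gives a $2k$-dimensional trial space for $H^2$.

For $\lambda>0$ and $n\ge1$, set

$$
\varepsilon_n=(-1)^{n-1}(2n-1),\qquad
q_n=\sqrt{\varepsilon_n^2-\lambda^2},\qquad
t_n=\frac{q_n}{\varepsilon_n},\qquad
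\zeta_n=\frac{\varepsilon_n+q_n}{\lambda},\qquad
w_n=\zeta_n^2 ,
$$

with $q_n=-i\sqrt{\lambda^2-\varepsilon_n^2}$ when $\lambda>|\varepsilon_n|$. The numbers $\varepsilon_n=1,-3,5,\dots$ run through all integers congruent to $1$ modulo $4$. We have

$$
\frac\lambda2\big(\zeta_n+\zeta_n^{-1}\big)=\varepsilon_n,\qquad
\frac\lambda2\big(\zeta_n-\zeta_n^{-1}\big)=q_n,\qquad
w_n=\frac{1+t_n}{1-t_n}.
\tag{2.2}
$$

In particular, the $w_n$ are distinct, and $t_n\ne\pm t_l$ for $n\ne l$.

### 2.2. The method

Consider the transverse operator $-i\sigma_2\partial_y$ on $I$, with $u_2=\mp u_1$ at $y=\pm\frac\pi4$. It has the orthogonal eigenbasis

$$
\varphi_n=\begin{bmatrix}\cos\varepsilon_ny\\-\sin\varepsilon_ny\end{bmatrix},
\qquad \sigma_1\varphi_n ,
$$

with eigenvalues $\varepsilon_n$ and $-\varepsilon_n$, respectively. Write $u=\sum_n\big(f_n(x)\varphi_n+ig_n(x)\sigma_1\varphi_n\big)$. Then $Hu=\lambda u$ becomes

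$$
f_n'=-(\lambda+\varepsilon_n)g_n,\qquad g_n'=(\lambda-\varepsilon_n)f_n .
\tag{2.3}
$$

The half-turn $u\mapsto\sigma_3u(-x,-y)$ commutes with $H$ and interchanges the conditions on the two vertical sides. We say that $u$ has *class* $s=\pm1$ if the half-turn multiplies it by $s$. In class $+$, each $f_n$ is even and each $g_n$ is odd. In class $-$, the parities are reversed.

It remains to impose $u_2=iu_1$ at $x=\frac a2$. This condition reads

$$
\sum_nf_n(\tfrac a2)e^{-i\varepsilon_ny}=\sum_ng_n(\tfrac a2)e^{i\varepsilon_ny}=:F(y).
$$

Both families of exponentials are orthogonal bases of $L^2(I)$. With $P(z)=\frac2\pi\int_IF(y)e^{izy}\,dy$, the condition is therefore

$$
f_n(\tfrac a2)=P(\varepsilon_n),\qquad g_n(\tfrac a2)=P(-\varepsilon_n).
\tag{2.4}
$$

Put $C_n=\cosh(q_na/2)$ and $S_n=q_n^{-1}\sinh(q_na/2)$, with $S_n=a/2$ if $q_n=0$. The solution of (2.3) with end values (2.4) has the parities of class $s$ exactly when $\Lambda_n^s(P)=0$, where

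$$
\begin{aligned}
\Lambda_n^+(P)&=C_nP(-\varepsilon_n)+(\varepsilon_n-\lambda)S_nP(\varepsilon_n),\\
\Lambda_n^-(P)&=C_nP(\varepsilon_n)+(\varepsilon_n+\lambda)S_nP(-\varepsilon_n).
\end{aligned}
\tag{2.5}
$$

We abbreviate $E(z)=e^{\pi|\operatorname{Im}z|/4}$.

**Lemma 2.1.** *The linear map $u\mapsto P$ sends the eigenfunctions of class $s$ with eigenvalue $\lambda$ injectively to entire functions such that $P=O(E)$ and $\Lambda_n^s(P)=0$ for all $n$. Conversely, every non-zero entire solution of these equations with $P=O\big((1+|z|)^{-3/2}E\big)$ comes from such an eigenfunction.*

*Proof.* The first assertion has just been shown. For the converse, the Paley–Wiener theorem provides $F\in L^2(I)$. Define $f_n,g_n$ by (2.3) and (2.4). They have the required parities, so for large $n$

$$
|f_n(x)|+|g_n(x)|\le Cn^{-3/2}e^{-q_n(a/2-|x|)} .
$$

The terms of the series for $u$ are orthogonal in $H^1$, and their squared $H^1$ norms are $O(n^{-2})$. Hence the series converges in $H^1$, and its sum satisfies the equation and all boundary conditions. ∎

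Now substitute $z=\frac\lambda2(\zeta+\zeta^{-1})$ and define

$$
Y(\zeta^2)=\frac{(\zeta+1)P(-z)+(\zeta-1)P(z)}{\zeta}.
\tag{2.6}
$$

The right-hand side is even in $\zeta$, so $Y$ is a well-defined holomorphic function on $\mathbb C^*=\mathbb C\setminus\{0\}$. Replacing $\zeta$ by $\zeta^{-1}$ gives

$$
Y(\zeta^{-2})=(\zeta+1)P(-z)-(\zeta-1)P(z),
$$

and consequently

$$
P(z)=\frac{\zeta Y(\zeta^2)-Y(\zeta^{-2})}{2(\zeta-1)} .
\tag{2.7}
$$

Conversely, let $Y$ be *any* holomorphic function on $\mathbb C^*$. The right-hand side of (2.7) is holomorphic on $\mathbb C^*$ and invariant under $\zeta\mapsto\zeta^{-1}$. It thus defines an entire function $P$, which satisfies (2.6). So $P\leftrightarrow Y$ is a bijection.

By (2.2), $(\zeta_n\mp1)q_n=(\zeta_n\pm1)(\varepsilon_n\mp\lambda)$. Hence

$$
2(\zeta_n+s)\,\Lambda_n^s(P)=e^{q_na/2}\zeta_nY(w_n)+s\,e^{-q_na/2}\,Y(1/w_n).
\tag{2.8}
$$

For an eigenfunction, $Y$ is therefore exponentially small at the points $w_n$. This suggests dividing $Y$ by a function which vanishes exactly there.

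### 2.3. An infinite product

Define

$$
\Pi(w)=\prod_{n\text{ odd}}\Big(1-\frac w{w_n}\Big)\prod_{n\text{ even}}\Big(1-\frac{w_n}w\Big),
\qquad \Pi_l(w)=\frac{\Pi(w)}{w-w_l}.
$$

Call $z$ *admissible* if its distance from the odd integers is at least $\frac12$.

**Lemma 2.2.** *The function $\Pi$ is holomorphic on $\mathbb C^*$, with simple zeros at the $w_n$ and no other zeros. The following estimates hold locally uniformly in $\lambda>0$.*

*(i) For large $|\zeta|$ and admissible $z$,*
$$|\Pi(\zeta^2)|\asymp|z|^{1/2}E(z),\qquad|\Pi(\zeta^{-2})|\asymp|z|^{-1/2}E(z).$$

*(ii) For $|\zeta|\ge1$ and all $l$,*
$$|\Pi_l(\zeta^2)|\le Cl^4(1+|z|)^{-3/2}E(z),\qquad|\Pi_l(\zeta^{-2})|\le Cl^4(1+|z|)^{-1/2}E(z).$$

*(iii) The sequence $1/\Pi'(w_n)$ grows at most polynomially.*

*Proof.* Put $v_n=(|\varepsilon_n|+q_n)^2/\lambda^2$. This equals $w_n$ for odd $n$ and $1/w_n$ for even $n$, and $v_n=4\varepsilon_n^2\lambda^{-2}(1+O(n^{-2}))$. Thus $\Pi(w)=A_1(w)A_3(1/w)$, where $A_j(w)$ is the entire function $\prod(1-w/v_n)$, the product being taken over $|\varepsilon_n|\equiv j\pmod 4$.

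For $w=\zeta^2$,

$$
\Big(1-\frac w{v_n}\Big)\Big(1-\frac1{wv_n}\Big)=\frac{4\varepsilon_n^2}{\lambda^2v_n}\Big(1-\frac{z^2}{\varepsilon_n^2}\Big).
$$

The product formula for the gamma function gives

$$
A_j(w)A_j(1/w)=\frac{b_j(\lambda)}{\Gamma(\frac{j+z}4)\,\Gamma(\frac{j-z}4)},\qquad b_j(\lambda)\ne0 .
$$

By the reflection formula and Stirling's formula, the modulus of the right-hand side is comparable to $|z|^{1-j/2}E(z)$ for large admissible $z$. Since $A_j(1/w)\to1$ as $w\to\infty$, this proves (i).

For $w=\zeta^{\pm2}$ we have

$$
(w-w_l)\Big(1-\frac1{ww_l}\Big)=\frac{4(z^2-\varepsilon_l^2)}{\lambda^2}.
$$

Here $|w_l|^{-1}\le Cl^2$, and $|z^2-\varepsilon_l^2|\ge c|z|^2l^{-2}$ for admissible $z$. Hence

$$
|w-w_l|^{-1}\le Cl^4|z|^{-2}(1+|w|^{-1}).
$$

Together with (i), this proves (ii) for large admissible $z$. The maximum principle extends it to the omitted disks and to the remaining compact annulus in $w$.

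For (iii), integrate $1/\Pi$ around $w_n$ along the curve corresponding to $\big|z-|\varepsilon_n|\big|=\frac12$, and use (i). ∎

## 3. Rectangles

### 3.1. The secular equation

Define

$$
\kappa_n=\zeta_n\,e^{-q_na}\lim_{M\to\infty}\prod_{\substack{l\le2M\\ l\ne n}}\frac{t_l+t_n}{t_l-t_n}
$$

and, for $s=\pm1$,

$$
D_s(\lambda)=\sum_{J}s^{|J|}\prod_{n\in J}\kappa_n\prod_{\substack{n,l\in J\\ n<l}}\Big(\frac{t_n-t_l}{t_n+t_l}\Big)^2 .
\tag{3.1}
$$

The sum runs over all finite sets $J$ of positive integers, and the empty set contributes $1$.

**Theorem 3.1.** *Let $m=0$ and $a>0$. The limits defining $\kappa_n$ exist, and (3.1) converges absolutely. A number $\lambda>0$ which is not an odd integer is an eigenvalue of class $s$ on the rectangle with sides $a,\frac\pi2$ if, and only if,*

$$D_s(\lambda)=0 .$$

*The same holds at $\lambda=2j-1$, except that for $s=(-1)^j$ one replaces $D_s$ by the limit of $D_s/q_j$, which exists.*

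The length $a$ enters only through the exponentials $e^{-q_na}$. Finitely many of these oscillate, and the others decay geometrically in $n$.

*Proof.* **Step 1: a trace class matrix.** Let $\mathcal H$ be the Hilbert space of sequences with $\sum_ne^{an}|c_n|^2<\infty$, and put

$$
K_{nl}=\frac{e^{-q_na}\,\Pi_l(1/w_n)}{\zeta_n\Pi'(w_n)} .
$$

By Lemma 2.2, $|K_{nl}|\le Cl^4n^Ce^{-2an}$. Hence $\sum_{n,l}e^{an/2}|K_{nl}|e^{-al/2}<\infty$. So $K$ is of trace class on $\mathcal H$, and it depends continuously on $\lambda$ in the trace norm.

For $c\in\mathcal H$, let $Y_c=\sum_lc_l\Pi_l$, and let $P_c$ be the corresponding function (2.7). Since $Y_c(w_n)=c_n\Pi'(w_n)$, the map $c\mapsto P_c$ is injective. Lemma 2.2(ii) gives $P_c=O\big((1+|z|)^{-3/2}E\big)$, and (2.8) becomes

$$
2(\zeta_n+s)\,\Lambda_n^s(P_c)=e^{q_na/2}\zeta_n\Pi'(w_n)\,\big((1+sK)c\big)_n .
\tag{3.2}
$$

**Step 2: every eigenfunction has this form.** Let $P$ come from an eigenfunction of class $s$, and put $c_l=Y(w_l)/\Pi'(w_l)$. The values $Y(1/w_l)$ grow at most polynomially. By (2.8) and Lemma 2.2(iii), $c_l=O(l^Ce^{-2al})$, so $c\in\mathcal H$.

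On the circle $|\zeta|=4M/\lambda$ we have $|z|=2M+o(1)$, so $z$ is admissible for large integers $M$. From $P=O(E)$ and Lemma 2.2(i),

$$
\frac{Y(\zeta^2)}{\Pi(\zeta^2)}=O(M^{-1/2}),\qquad
\frac{Y(\zeta^{-2})}{\Pi(\zeta^{-2})}=O(M^{3/2}).
$$

Apply Cauchy's formula to $Y/\Pi$ on the annulus with radii $(4M/\lambda)^{\pm2}$. The inner circle has length $O(M^{-2})$, so both boundary integrals are $O(M^{-1/2})$. In the limit,

$$
\frac{Y(w)}{\Pi(w)}=\sum_l\frac{c_l}{w-w_l},
$$

that is, $P=P_c$.

By Lemma 2.1, the eigenspace of class $s$ is thus isomorphic to

$$
\{c\in\mathcal H:\ \Lambda_n^s(P_c)=0\text{ for all }n\}.
\tag{3.3}
$$

The factor $\zeta_n+s$ vanishes only if $\lambda=2n-1$ and $s=(-1)^n$. Outside these cases, (3.2) identifies (3.3) with $\ker(1+sK)$. This kernel is non-trivial exactly when $\det(1+sK)=0$.

**Step 3: the determinant.** By (2.2),

$$
X_{nl}:=\frac{1-w_nw_l}{w_n-w_l}=\frac{t_l+t_n}{t_l-t_n}\qquad(l\neq n).
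$$

Consider the quotient $\Pi_n(1/w_n)/\Pi_n(w_n)$. A factor with index $l\ne n$ contributes $w_n^{-1}X_{nl}$ if $l$ is odd, and $w_nX_{nl}$ if $l$ is even. The factor with index $n$ contributes $1$ if $n$ is odd, and $w_n^2$ if $n$ is even. Over $l\le2M$, the powers of $w_n$ multiply to $w_n=\zeta_n^2$ in both cases. Hence the limit defining $\kappa_n$ exists, and $K_{nn}=\kappa_n$.

If $\lambda$ is not an odd integer, then

$$
K_{nl}=\kappa_n\frac{1-w_n^2}{1-w_nw_l}.
$$

By Cauchy's determinant formula, the principal minor of $K$ indexed by $J$ is $\prod_{n\in J}\kappa_n\prod_{n<l}X_{nl}^{-2}$. By continuity this holds for all $\lambda>0$. The Fredholm determinant is the absolutely convergent sum of the principal minors of $sK$. Therefore $\det(1+sK)=D_s$.

**Step 4: thresholds.** Let $s=(-1)^j$ and let $\lambda$ be near $2j-1$. Replace the $j$-th row of $1+sK$ by the functional $c\mapsto\Lambda_j^s(P_c)$, which is norm-continuous in $\lambda$ by Lemma 2.2(ii). The new operator has kernel (3.3), also at $\lambda=2j-1$, and its determinant is continuous. By (3.2), away from the threshold this determinant equals

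$$
\frac{e^{q_ja/2}\zeta_j\Pi'(w_j)}{2(\zeta_j+s)}\,D_s .
$$

Since $\zeta_j+s=q_j/\lambda+O(q_j^2)$, the last assertion follows. ∎

The proof also gives the multiplicities, as dimensions of (3.3). The eigenfunctions are recovered from $c$ through (2.7), (2.4) and (2.3).

### 3.2. A quantisation rule

For $1<\lambda<3$, only the first mode propagates. Put $p=\sqrt{\lambda^2-1}$ and

$$
\delta=\arctan p+2\sum_{n\ge2}(-1)^n\Big(\arctan\frac p{|t_n|}-\arctan p\Big),
\qquad
\eta=\prod_{n\ge2}\big(1+e^{-q_na}\big)-1 .
$$

The brackets in the series are positive and decreasing, so $\delta>0$.

**Theorem 3.2.** *Suppose that $\lambda=\lambda_k<3$ and that $\eta<1/\sqrt2$ at this value of $\lambda$. Then $\lambda_k$ is simple, has class $(-1)^{k-1}$, and satisfies*

$$
|pa+\delta-k\pi|\le2\arcsin\eta .
\tag{3.4}
$$

The theorem applies to the first eigenvalue of *every* rectangle. Indeed, we may assume $a\ge\frac\pi2$, and then (2.1) gives $\lambda_1^2\le5$ and $\eta<\frac1{20}$.

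For fixed $k$, it applies for all large $a$, with an exponentially small right-hand side. Since $\delta=\frac{\pi\ell}2p+O(p^3)$, we obtain

$$
p=\frac{k\pi}{a+\pi\ell/2}+O(a^{-4}).
$$

After rescaling, this is (1.1).

*Proof of Theorem 3.2.* **Step 1: the propagating mode.** We have $t_1=-ip$ and $\zeta_1=e^{-i\arctan p}$. For $n\ge2$, the number $t_n$ is real with sign $(-1)^{n-1}$, and $|t_n|$ increases to $1$. It follows that $\kappa_1=e^{i(pa+\delta)}$.

Let $R_s$ be the part of the sum (3.1) with $1\notin J$. For $n\ge2$, the number $\kappa_n$ is a real multiple of $X_{n1}$, and $|X_{n1}|=1$. Adjoining $1$ to $J$ multiplies the corresponding term by $s\kappa_1\prod_{n\in J}X_{n1}^{-2}$. Therefore

$$
D_s=R_s+s\,e^{i(pa+\delta)}\,\overline{R_s}.
\tag{3.5}
$$

**Step 2: the remaining modes.** We claim that the term of $R_s$ indexed by $J$ has modulus at most $\prod_{n\in J}e^{-q_na}$. The factors $X_{nl}$ with both indices in $J$ cancel in modulus. So this modulus equals

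$$
\prod_{n\in J}|\zeta_n|e^{-q_na}\cdot\lim_{M\to\infty}Z_{2M},
\qquad
Z_L=\prod_{n\in J}\ \prod_{\substack{2\le l\le L\\ l\notin J}}|X_{nl}| .
$$

Put $\alpha_n=\log|t_n|$ and $V(x)=\log\coth(x/2)$. Then

$$
\log|X_{nl}|=(-1)^{n+l}V(|\alpha_n-\alpha_l|).
$$

The function $V$ is convex, and $V(x)=\int_0^\infty(h-x)_+V''(h)\,dh$. Hence

$$
\log Z_L=\int_0^\infty\!\!\int_{\mathbb R}A(x,h)\,B(x,h)\,dx\;V''(h)\,dh .
$$

Here $A$ is the sum of $(-1)^n$ over the $n\in J$ with $\alpha_n\in(x,x+h)$, and $B$ is the same sum over $\{2,\dots,L\}\setminus J$.

For $L\ge\max J$, the number $A+B$ is a sum of consecutive alternating signs, so $|A+B|\le1$. As $A$ and $B$ are integers, $AB\le0$. Thus $Z_L\le1$.

Finally, $X_{n,2M+1}\to\zeta_n^2$ as $M\to\infty$. Therefore

$$
\prod_{n\in J}|\zeta_n|\cdot\lim Z_{2M}=\lim\sqrt{Z_{2M}Z_{2M+1}}\le1,
$$

which proves the claim. Summing over $J$ at fixed $\lambda$, we get

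$$
|R_s-1|\le\eta,\qquad|\partial_aR_s|\le-\partial_a\eta .
\tag{3.6}
$$

**Step 3: simplicity.** If $\eta<1/\sqrt2$, then $R_s\ne0$ and $|\arg R_s|\le\arcsin\eta<\frac\pi4$. By (3.5), $D_s=0$ is equivalent to

$$
pa+\delta-2\arg R_s=j\pi,\qquad j\in\mathbb Z,\quad s=(-1)^{j-1}.
\tag{3.7}
$$

Here $j$ must be the unique integer nearest to $(pa+\delta)/\pi$, so only one class can occur. Moreover, $R_s$ is the determinant of $1+sK$ with the first row and column removed. Since $R_s\neq0$, we have $\dim\ker(1+sK)\le1$. Hence the eigenvalue is simple.

**Step 4: the label.** Let $j_k$ be the integer attached to $\lambda_k$ by (3.7). When $a$ increases, $\lambda_k$ and $\eta$ do not increase. So the hypotheses persist, and $j_k$ is constant by continuity. In particular, $j_k$ is defined for every $k$ by taking $a$ large.

By (2.1), $\frac\pi2\le pa\le k\pi$. Since $\delta,\eta\to0$ as $a\to\infty$, we get $1\le j_k\le k$. It remains to show that the $j_k$ are distinct, for then $j_k=k$ by induction.

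Suppose that $j_i=j_k$ with $i\ne k$. For $\lambda$ close to $1$, choose $a,a'\ge\frac{\pi}{2p}$ with $\lambda_i(a)=\lambda_k(a')=\lambda$. Simplicity gives $a\ne a'$. Both lengths solve (3.7) with the same $\lambda$, $j$ and $s$. By (3.6), however, the left-hand side of (3.7) has $a$-derivative $p+O(e^{-2a})$. For small $p$ this is positive throughout $a\ge\frac\pi{2p}$, a contradiction. ∎

### 3.3. The square

Evaluating the leading terms of (3.1) gives $\lambda_1(1,1)\approx2.615$. For comparison, [9, Lem. 4.2] gives $\lambda_1(1,1)<2.638$.

The symmetry between the two sides of the rectangle is invisible in (3.1), so it provides a check. Computing with either side as the transverse one gives $\lambda_1(2,1)\approx1.981$.

## 4. Triangles

Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi i/3}$ and $\gamma=\frac{2\pi}{3\sqrt3}$. Let $\Omega$ be the equilateral triangle with centre $0$, inradius $\rho$ and outward normals $-i\omega^\nu$, $\nu=0,1,2$. On side $\nu$ the boundary condition is $u_2=\omega^\nu u_1$.

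On the unit disk, define

$$
\Psi(r)=\frac{2\rho m\,r}{1-|r|^2}+G(r),\qquad
G(r)=\sum_{n\ge0}\Big(\frac{r^{3n+1}}{3n+1}-\frac{\bar r^{\,3n+2}}{3n+2}\Big).
$$

Write $N(j,l)=j^2+jl+l^2$.

**Theorem 4.1.** *Let $m>0$. For all integers $j,l\ge1$, the equation*

$$
\Psi(r)=\gamma\,\big(l+je^{i\pi/3}\big)
\tag{4.1}
$$

*has exactly one solution $r_{jl}$ in the unit disk. The positive eigenvalues of $H$, counted with multiplicity, are precisely*

$$
\lambda_{jl}=m\,\frac{1+|r_{jl}|^2}{1-|r_{jl}|^2},\qquad j,l\ge1,
$$

*with the eigenfunctions (4.4). Moreover,*

$$
N(j-1,l)<\frac{27\rho^2}{4\pi^2}\big(\lambda_{jl}^2-m^2\big)<N(j,l).
\tag{4.2}
$$

The upper bounds in (4.2) correspond to Lamé's Dirichlet eigenvalues, and the lower bounds to the massless Dirac eigenvalues. They show that $\lambda_1=\lambda_{11}$ and that this eigenvalue is simple. For unit area and $m=1$, the case plotted in [2], equation (4.1) gives $\lambda_1\approx3.353$.

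Completeness will be deduced from the massless case (cf. [5]), for which we include a proof.

**Lemma 4.2.** *For $m=0$, the positive eigenvalues, counted with multiplicity, are $\frac\gamma\rho\sqrt{N(j,l)}$ with $j\ge0$ and $l\ge1$.*

*Proof.* Let $W$ be the group generated by the reflections in the sides. It acts simply transitively on the triangles of the tiling. For $g\in W$, let $M(g)$ be the matrix of its linear part acting on columns $(z,\bar z)^{T}$. For the reflection in side $\nu$, this matrix is

$$
M_\nu=\begin{bmatrix}0&\bar\omega^\nu\\ \omega^\nu&0\end{bmatrix},
$$

and the boundary condition says $M_\nu u=u$.

The maps $u\mapsto M(g)\,u\circ g^{-1}$ commute with the massless differential expression, as one checks on the generators. Extending by reflection, we see that eigenfunctions correspond exactly to $W$-invariant solutions in $H^1_{\rm loc}(\mathbb R^2)$.

Such solutions are periodic under the translations in $W$, which are generated by $6\rho i\omega^\nu$. They are therefore finite sums of the waves $(1,\xi/|\xi|)^Te^{i\xi\cdot x}$, with $|\xi|=\lambda$ and

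$$
\xi=\frac\gamma\rho\big(l+je^{i\pi/3}\big),\qquad j,l\in\mathbb Z .
$$

Each orbit of the point group has exactly one representative with $j,l\ge0$. If $j,l\ge1$, the orbit is free and carries one invariant solution. If $j=0$, the wave is fixed by the reflection in side $0$, and there is again one invariant solution. If $l=0$, the wave changes sign under the reflection in side $2$, and there is none. ∎

*Proof of Theorem 4.1.* **Step 1: solvability.** Let $h_\nu(r)$ be the harmonic measure at $r$ of the arc of the unit circle running anticlockwise from $\omega^\nu$ to $\omega^{\nu+1}$. Comparing Fourier coefficients gives

$$
G=\gamma\big(e^{i\pi/3}h_0-h_1+e^{-i\pi/3}h_2\big).
$$

This is the classical harmonic map of the disk onto a triangle. In particular, $G$ is bounded, so $\Psi$ is a proper map from the disk to $\mathbb C$.

With $\beta=2\rho m(1-|r|^2)^{-2}$, we have

$$
\Psi_r=\beta+\frac1{1-r^3},\qquad
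\Psi_{\bar r}=\beta r^2-\frac{\bar r}{1-\bar r^3}.
$$

The Jacobian is therefore

$$
|\Psi_r|^2-|\Psi_{\bar r}|^2
=\beta^2(1-|r|^4)+2\beta\operatorname{Re}\frac{1+r^3}{1-r^3}+\frac{1-|r|^2}{|1-r^3|^2}>0 .
$$

A proper local diffeomorphism onto $\mathbb C$ is a covering, so $\Psi$ is a diffeomorphism. Hence $r_{jl}$ exists, is unique, and is real-analytic in $m>0$.

The map $\Psi$ commutes with conjugation and with multiplication by $\omega$. Its derivative at $0$ is a positive multiple of the identity. Consequently it preserves the sector $0<\arg r<\frac\pi3$, and $r_{jl}$ lies in this sector.

Write $r=r_{jl}$, $\lambda=\lambda_{jl}$ and

$$
\xi=(\lambda+m)r=\frac{2mr}{1-|r|^2},
$$

so that $|\xi|^2=\lambda^2-m^2$. Then (4.1) reads

$$
\frac\rho\gamma\operatorname{Re}\xi=l+\frac{j-1+3h_1}2,\qquad
\frac\rho\gamma\operatorname{Im}\xi=\frac{\sqrt3}2\,(j-h_0+h_2).
\tag{4.3}
$$

In the sector we have $h_0>h_2>h_1>0$, and these numbers sum to $1$. Both coordinates in (4.3) thus lie strictly between those of $l+(j-1)e^{i\pi/3}$ and $l+je^{i\pi/3}$. This proves (4.2).

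**Step 2: eigenfunctions.** For $|\xi'|=|\xi|$, the plane wave

$$
e_{\xi'}(x)=\Big(1,\frac{\xi'}{\lambda+m}\Big)^{T}e^{i\xi'\cdot x}
$$

solves the differential equation. Put

$$
\Phi_\nu=\rho\operatorname{Im}(\omega^\nu\xi)-\arg(1-\omega^\nu r),\qquad \chi=\omega^{j-l},
$$

and define

$$
u=\sum_{\nu=0}^2\chi^\nu\Big(e_{\omega^\nu\xi}-e^{-2i\Phi_\nu}\,e_{\overline{\omega^\nu\xi}}\Big).
\tag{4.4}
$$

Side $0$ lies on the line $x_2=-\rho$. There, the values of $u_1-u_2$ for the two waves $e_{\omega^\nu\xi}$ and $e_{\overline{\omega^\nu\xi}}$ are

$$
|1-\omega^\nu r|\,e^{\mp i\Phi_\nu}\,e^{ix_1\operatorname{Re}(\omega^\nu\xi)} .
$$

So each bracket in (4.4) satisfies the boundary condition on side $0$.

The series for $G$ shows that $\Phi_\nu-\operatorname{Im}(\omega^\nu\Psi(r))$ does not depend on $\nu$. By (4.1), the numbers $\operatorname{Im}(\omega^\nu\Psi(r))$ are $\frac\pi3j$, $\frac\pi3l$ and $-\frac\pi3(j+l)$. Hence $e^{-2i\Phi_\nu}=e^{-2i\Phi_0}\chi^\nu$, and

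$$
u=\sum_{\nu=0}^2\chi^\nu\big(e_{\omega^\nu\xi}-e^{-2i\Phi_0}e_{\omega^\nu\bar\xi}\big).
$$

The rotation $u\mapsto\operatorname{diag}(1,\omega)\,u(\bar\omega x)$ sends $e_{\xi'}$ to $e_{\omega\xi'}$, so it multiplies $u$ by $\chi^{-1}$. It also permutes the three boundary conditions cyclically. Thus $u$ satisfies all of them.

Since $\xi$ lies in the open sector, the six wave vectors in (4.4) are distinct. Different labels $(j,l)$ give disjoint sets of wave vectors. These eigenfunctions are therefore non-zero and linearly independent.

**Step 3: the massless limit.** Fix $j,l$ and let $m\downarrow0$. By (4.2), $|\xi|$ stays bounded above and away from zero, so $|r|\to1$. The arc defining $h_1$ is at a positive distance from the sector, so $h_1\to0$.

Take any subsequence along which $\xi$ converges. If the limit has positive imaginary part, then $r$ tends to an interior point of the arc defining $h_0$, and $h_0-h_2\to1$. If the limit is real, then (4.3) forces $j=1$ and again $h_0-h_2\to1$. In both cases $\frac\rho\gamma\xi\to l+(j-1)e^{i\pi/3}$. Hence

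$$
\lambda_{jl}\longrightarrow\frac\gamma\rho\sqrt{N(j-1,l)} .
\tag{4.5}
$$

**Step 4: completeness.** The operators $H(m)=H(0)+m\sigma_3$ form a self-adjoint analytic family with fixed domain and compact resolvent. By Rellich's theorem [8, Thm. VII.3.9], their eigenvalues, with multiplicity, are listed by countably many real-analytic functions of $m\in\mathbb R$. None of these branches vanishes for $m\ge0$.

Each $\lambda_{jl}$ agrees with some branch for uncountably many $m>0$, and hence for all $m>0$. If several labels give the same function, at least as many branches coincide with it. This follows from the independence of the eigenfunctions, applied at a mass where no distinct branches cross.

We thus obtain an injection from the labels $(j,l)$ into the positive branches. By (4.5) and Lemma 4.2, the branches in its image already account for every positive eigenvalue of $H(0)$ with its full, finite multiplicity. The injection is therefore onto. ∎

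## References

1. H. Ammari and J. Qiu, *On the Dirac Faber–Krahn conjecture*, arXiv:2610.08665.
2. P. R. S. Antunes, F. Bento and D. Krejčiřík, *Numerical optimisation of Dirac eigenvalues*, arXiv:2403.18556.
3. E. Bogomolny, *Barrier billiard and random matrices*, arXiv:2107.03364.
4. Ph. Briet and D. Krejčiřík, *Spectral optimisation of Dirac rectangles*, J. Math. Phys. 63 (2022); arXiv:2103.08881.
5. W. A. Gaddah, *Exact solutions to the Dirac equation for equilateral triangular billiard systems*, J. Phys. A 51 (2018).
6. M. Gaudin, *Boundary energy of a Bose gas in one dimension*, Phys. Rev. A 4 (1971).
7. A. Hucht, *The square lattice Ising model on the rectangle I, II*, J. Phys. A 50 (2017).
8. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
9. D. Krejčiřík, V. Lotoreichik and R. Sannipoli, *The square is the optimal Dirac rectangle*, arXiv:2612.22194.
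10. L. Le Treust and T. Ourmières-Bonafos, *Self-adjointness of Dirac operators with infinite mass boundary conditions in sectors*, Ann. Henri Poincaré 19 (2018), 1465–1487.
11. B. J. McCartin, *Eigenstructure of the equilateral triangle. Part III. The Robin problem*, Int. J. Math. Math. Sci. (2004).
12. R. Mittra and S. W. Lee, *Analytical Techniques in the Theory of Guided Waves*, Macmillan, 1971.
13. T. Vu, *Spectral inequality for Dirac right triangles*, arXiv:2302.13040.
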